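\documentclass[twoside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Asymptotic Distribution of the Crossmatch Statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cite{acp} found the limit of the crossmatch statistic under a fixed alternative.
We describe its deviation from that limit when the support is bounded and the propensity score is Lipschitz.
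The statistic is asymptotically normal in dimension at most four, and above that it is dominated by a bias, which we identify.
We also prove that there is no general central limit theorem in high (fixed) dimension, whatever the centering and scaling: the variance can be nearly quadratic in the sample size.
As a by-product, we obtain the local power of the test in every dimension.
\end{abstract}

\section{Introduction}

Many tests for comparing two multivariate samples, $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ in $\R^d$, count the edges that join the samples in a graph built on the pooled observations $Z_1,\dots,Z_t$, where $t=m+n$.
\cite{fr} use the minimum spanning tree and \cite{schilling} uses a nearest-neighbor graph.
The crossmatch test of \cite{rosenbaum} uses the perfect matching $\sigma$ that minimizes
\begin{equation}\label{matching}
\sum_{k=1}^t \|Z_k-Z_{\sigma(k)}\|,
\end{equation}
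and rejects when
\begin{equation}
\chi=\#\{k : Z_k \text{ and } Z_{\sigma(k)} \text{ belong to different samples}\}
\end{equation}
is small.
Under the null hypothesis, the law of $\chi$ is explicit, depends only on $(m,n)$, and is asymptotically normal.

Less is known under the alternative.
\cite{acp} show that $\chi/t$ converges to the integral of \cite{hp}.
This gives the consistency of the test, and it also makes $\chi/t$ an estimator of that integral \citep{sekeh}.
The next question is the distribution of $\chi$ around its limit.
\cite{bhatt20} derives limit distributions for stabilizing graphs, but points out that the optimal matching is not known to be stabilizing.
The closest result for matchings is that of \cite{mukherjee}, who prove a central limit theorem for the statistic centered at its conditional mean given the pooled sample.
That centering is random, and it depends on the whole matching.

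In the present paper, we study the unconditional distribution, assuming that the support is bounded and the propensity score is Lipschitz.
We prove that $\chi$ is asymptotically normal when $d\le4$, with a variance that does not involve $d$.
When $d\ge4$ we identify a bias of order $t^{1-2/d}$, which is the dominant term when $d\ge5$ (Theorem~\ref{thm:main}).
One would expect normality to return once $\chi$ is centered at its mean, as happens for nearest-neighbor graphs.
We prove that this is false (Theorem~\ref{thm:fail}).
For any $\eps>0$ and all large $d$, there is a fixed alternative under which $\chi$ has non-Gaussian fluctuations of order at least $t^{1-\eps}$ along a subsequence.
The reason is that an optimal matching can transmit a random imbalance across a large part of the sample.
We do not settle the problem of centering at the mean in intermediate dimensions, or for smooth positive densities when $d\ge5$.

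Several ideas come from the study of disordered systems.
To identify the bias, we pass to a local limit, as \cite{as} do for the minimum spanning tree and \cite{hjw} do for matchings.
We then compare two limits in the manner of \cite{ns} and \cite{kr}, and use a perturbation argument in the spirit of \cite{aw}.
The counterexample rests on maximum matchings of a diluted bipartite lattice, whose long-range behavior was studied numerically by \cite{bhola}.
We control them by adapting the argument of \cite{dz} for the random field Ising model, with the coarse-graining of \cite{ffs}.

\section{Setting}

The two samples are independent and IID, with respective Lebesgue densities $f$ and $g$.
The dimension is fixed, $t$ is even, and $p_t:=m/t\to p\in(0,1)$.
The pooled density, the propensity score and the Henze--Penrose integral are
\begin{equation}
\phi=pf+(1-p)g,\qquad \eta=\frac{pf}{\phi},\qquad H=2\int\eta(1-\eta)\phi .
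\end{equation}
We write $\phi_t,\eta_t,H_t$ for the same quantities with $p_t$ in place of $p$.
We assume that $H>0$, meaning that $f$ and $g$ are not mutually singular.
Define
\begin{equation}\label{tau}
\tau^2=8\int\eta^2(1-\eta)^2\phi+4p\Var\big[(1-\eta(X_1))^2\big]+4(1-p)\Var\big[\eta(Y_1)^2\big]
\end{equation}
and
\begin{equation}\label{B}
B=\sum_{k=1}^t\big(\eta_t(Z_k)-\eta_t(Z_{\sigma(k)})\big)^2 .
\end{equation}
The letters $c,C$ denote positive constants that may change from line to line.

\begin{rem}
When $f=g$, we have $B=0$ and $\tau^2=8p^2(1-p)^2$, in agreement with \citep{rosenbaum}. (Note that $\chi$ counts each crossmatched pair twice.)
\end{rem}

\section{Asymptotic normality for general matchings}

In this section, $\sigma$ is any perfect matching computed from the unordered pooled sample whose edges are short, in the sense that for every bounded $A\subset\R^d$ and every $r>0$,
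\begin{equation}\label{short}
\#\{k: Z_k\in A,\ \|Z_k-Z_{\sigma(k)}\|>r\}\le C(A,r).
\end{equation}
The optimal matching has this property by Lemma~\ref{lem:long} below.
So does the greedy matching, for which the points counted in \eqref{short} are $r$-separated.
The following variant of the theorem of \cite{mukherjee} shows that the matching enters only through $B$.

\begin{prp}\label{prp:general}
Assume \eqref{short}. Then
\begin{equation}
\frac{\chi-tH_t-B}{\sqrt t}\Rightarrow\cN(0,\tau^2).
\end{equation}
Moreover, the unordered pooled sample and an unordered IID sample of size $t$ from $\phi_t$ are mutually contiguous.
Both statements remain true if the densities depend on $t$ and converge in $L^1$ to $f$ and $g$, with $\phi_t,\eta_t,H_t$ computed from the actual densities and $\tau$ from their limits.
\end{prp}

\begin{proof}
First let $(Z_k,\ell_k)$ be IID, with $Z_k\sim\phi_t$ and $\ell_k$ Bernoulli with conditional mean $\pi_k:=\eta_t(Z_k)$.
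The two-sample model is obtained by conditioning on $\Lambda:=\sum_k\ell_k=m$.
For any bounded measurable $h$,
\begin{equation}\label{approx}
\sum_k\big(h(Z_k)-h(Z_{\sigma(k)})\big)^2=o_P(t).
\end{equation}
This follows from \eqref{short} when $h$ is continuous with compact support.
Since $\sigma$ is a permutation, the general case follows by approximation in $L^2(\phi)$.
As $\int|\eta_t-\eta|\phi_t\to0$, we get $B=o_P(t)$.

Put $\xi_k=\ell_k-\pi_k$.
Expanding $\chi=\sum_k(\ell_k-\ell_{\sigma(k)})^2$ gives
\begin{equation}
T:=\chi-tH_t-B=\sum_k(2\xi_k^2-H_t)-2\sum_k\xi_k\xi_{\sigma(k)}+4\sum_k\xi_k(\pi_k-\pi_{\sigma(k)}).
\end{equation}
Given the $Z$'s, the last term is centered with variance at most $4B$, so it is $o_P(\sqrt t)$.
Consider
\[
\frac1{\sqrt t}\Big(\sum_k(2\xi_k^2-H_t),\ \Lambda-m,\ 2\sum_k\xi_k\xi_{\sigma(k)}\Big).
\]
Given the $Z$'s, this is a sum over the matched pairs of independent vectors of size $O(t^{-1/2})$.
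Its conditional mean is a normalized IID sum, and its conditional covariance converges in probability to a constant matrix.
The third coordinate is conditionally centered and uncorrelated with the other two, and its conditional variance tends to $8\int\eta^2(1-\eta)^2\phi$ because $B=o_P(t)$.
Hence the vector has a normal limit whose third coordinate is independent of the first two.
In that limit, the variance of the first coordinate given the second is $\lim\E\Var[2\xi_1^2\mid\ell_1]$, which is the sum of the last two terms in \eqref{tau}.

To condition on $\Lambda=m$, we use the formula of \cite{bartlett},
\begin{equation}
\E\big[e^{i\theta T/\sqrt t}\mid\Lambda=m\big]=\frac1{2\pi\sqrt t\,\P(\Lambda=m)}\int_{-\pi\sqrt t}^{\pi\sqrt t}\E e^{i(\theta T+v(\Lambda-m))/\sqrt t}\,{\rm d}v .
\end{equation}
Since $H>0$, with probability at least $1-e^{-ct}$ there are $ct$ pairs containing an index $k$ with $\pi_k\in[c,1-c]$.
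Changing $\ell_k$ changes $\chi$ by $\pm2$.
Therefore, given the $Z$'s, each such pair contributes to the characteristic function a factor of modulus at most $\exp(-c(|v|-2|\theta|)_+^2/t)$.
The integrand is thus bounded by $\exp(-c(|v|-2|\theta|)_+^2)+e^{-ct}$, and dominated convergence gives the limit $e^{-\theta^2\tau^2/2}$.

Finally, the likelihood ratio between the two laws of the pooled sample is $\P(\Lambda=m\mid Z_1,\dots,Z_t)/\P(\Lambda=m)$.
By the local limit theorem for sums of independent Bernoulli variables, it is bounded on the event just described, whose complement is exponentially unlikely under both laws.
It is also bounded away from zero in probability, since $\sum_k\pi_k=m+O_P(\sqrt t)$.
\end{proof}

\section{Asymptotic distribution for the optimal matching}

From now on, $\sigma$ minimizes \eqref{matching}.

\begin{thm}\label{thm:main}
Assume that $f$ and $g$ have bounded support and that $\eta$ agrees on $\{\phi>0\}$ with a Lipschitz function.
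There are constants $\kappa_d\in(0,\infty)$, $d\ge4$, depending only on $d$, such that, with $J=\int\|\nabla\eta\|^2\phi^{1-2/d}$,
\begin{align}
\sqrt t\,(\chi/t-H_t)&\Rightarrow\cN(0,\tau^2) && \text{if } d\le3,\\
\sqrt t\,(\chi/t-H_t)&\Rightarrow\cN(\kappa_4J,\tau^2) && \text{if } d=4,\\
t^{2/d}\,(\chi/t-H_t)&\to^P\kappa_dJ && \text{if } d\ge5.
\end{align}
\end{thm}

By Proposition~\ref{prp:general}, we only need to evaluate $B$.
This requires a bound on the long edges and a law of large numbers for the others.

\subsection{Long edges}

\begin{lem}\label{lem:long}
In an optimal matching, a set of diameter less than $r/8$ contains at most two points whose edges have length at least $r$.
In particular, a cube of side $s$ contains at most $C(1+s/r)^d$ such points.
\end{lem}

\begin{proof}
Let $a,b$ be two such points, with partners $a+x$ and $b+y$.
By optimality, $\|x\|+\|y\|\le2\|a-b\|+\|x-y\|$.
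If the angle between $x$ and $y$ were at most $2\pi/3$, we would have
\[
\|x\|+\|y\|-\|x-y\|\ge\frac{\|x\|\|y\|}{2(\|x\|+\|y\|)}\ge\frac r4>2\|a-b\|.
\]
So the angle exceeds $2\pi/3$, and this cannot hold for all pairs among three vectors.
\end{proof}

\subsection{Typical edges}

\begin{prp}\label{prp:lln}
Let $d\ge4$.
There is a rotation-invariant probability measure $\gamma$ on $\R^d\setminus\{0\}$ with the following property.
Let $Q_N$ be any cube of volume $N$, let $U_1,\dots,U_N$ be IID uniform in $Q_N$, and let $\omega_N$ be any deterministic finite set outside $Q_N$ with $N+|\omega_N|$ even.
In an optimal matching of all these points, the empirical distribution of the vectors from $U_1,\dots,U_N$ to their partners converges weakly to $\gamma$, in probability.
\end{prp}

\begin{proof}
Almost surely, the partners of the $U_i$'s do not depend on how ties are broken.
We use two almost sure properties of a Poisson process: any $d+1$ points are affinely independent, and the interpoint distances are linearly independent over $\mathbb Q$.
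For the latter, a nontrivial linear combination of distances is analytic on the connected set of configurations of distinct points.
It is not identically zero, because it is not differentiable where two suitable points meet.

\smallskip\noindent{\em Step 1: local limits.}
By the triangle inequality, an optimal matching is also a shortest edge set in which every point has odd degree.
The duality theorem of \cite{ej} then provides a cross-free family of cuts with positive weights and the following two properties.
Each cut is crossed by exactly one matching edge.
The total weight $\delta(x,y)$ of the cuts separating $x$ from $y$ is at most $\|x-y\|$, with equality for matched pairs.
As the family is cross-free, $\delta$ is a tree pseudometric.
(See \citep{pz} for this form of the duality.)

Place the origin at an independent uniform point of $Q_N$.
By Lemma~\ref{lem:long}, the triple formed by the points, the matching and $\delta$ is tight for local convergence.
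Any subsequential limit $(\Pi,M,\delta)$ is stationary.
Here $\Pi$ is a unit-rate Poisson process, $M$ is a perfect matching of $\Pi$, and $\delta$ is a tree pseudometric bounded by the Euclidean distance.
Every finite subset of $M$ is an optimal matching of its endpoints, and the edges longer than $r$ have intensity at most $Cr^{-d}$.
The Palm version of the limit is obtained by placing the origin at $U_1$.

Take three such limits, possibly from different sequences $(Q_N,\omega_N)$.
Realize them on the same $\Pi$, conditionally independent given $\Pi$.
We keep $(M^\circ,\delta)$ from the first, and only the matchings $M$ and $M'$ from the other two.
We write $M(x)$ for the partner of $x$.

\smallskip\noindent{\em Step 2: the cuts in the limit.}
For an edge $e=\{v,\bar v\}$ of $M^\circ$, let
\[
p_e(x)=\tfrac12\big(\delta(v,x)+\delta(v,\bar v)-\delta(\bar v,x)\big).
\]
In a finite sample, the cuts crossed by $e$ form a chain.
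They are the sets $\{x:p_e(x)<s\}$, for $0<s<\|v-\bar v\|$, weighted by Lebesgue measure in $s$.
We use this formula to define the cuts in the limit.
Each is crossed by exactly one edge of $M^\circ$.
By Fatou's lemma, those separating $x$ from $y$ have total weight $\sum_e|p_e(x)-p_e(y)|\le\delta(x,y)$.

Almost every cut has a finite side.
To see this, put each point of $\Z^d$ on the side of its nearest Poisson point, and consider the lattice $\Z^d$ with each Poisson point attached to its nearest lattice point.
The edges of this graph based in a unit cube are separated by cuts of finite expected total weight.
By mass transport from the $M^\circ$-edge of a cut to the graph edges it separates, almost every cut separates finitely many of them.
Since $d\ge2$, one side is then finite.

We thus have weights $y_S$ on the finite odd subsets $S$ of $\Pi$, whose total per unit volume is the length of $M^\circ$ per unit volume.
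Every odd set is crossed by $M$, so by mass transport the length of $M$ per unit volume is at least that of $M^\circ$.
As the limits were arbitrary, these finite quantities are equal.
Consequently, almost surely,
\begin{equation}\label{slack}
\begin{gathered}
\text{each $S$ with $y_S>0$ is crossed exactly once by $M$ and exactly once by $M'$,}\\
\|x-y\|=\delta(x,y)=\sum_{S\text{ separating }x,y}y_S\quad\text{for all }\{x,y\}\in M\cup M'.
\end{gathered}
\end{equation}

A finite cycle in $M\triangle M'$ would give a rational relation among distances, so $M\triangle M'$ is a disjoint union of doubly infinite paths.
The sum $W(x)=\sum_{S\ni x}y_S$ is either finite for all $x\in\Pi$ or infinite for all $x\in\Pi$.
If it is infinite, any two points lie in a common set $S$ with $y_S>0$, and \eqref{slack} shows that there is at most one path.

\smallskip\noindent{\em Step 3: if $W$ is finite, then $M=M'$.}
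We work under the Palm measure.
Let $v_0=0$, $v_1=M(v_0)$, $v_2=M'(v_1)$, and so on in both directions.
Define $T_j$, $j\in\Z$, by $T_0=0$ and
\[
T_{j+1}-T_j=\|v_{2j}-v_{2j+1}\|-\|v_{2j+1}-v_{2j+2}\|.
\]
The shift $\vartheta$ of the origin to $v_2$ preserves the Palm measure, since $M'\circ M$ is a bijection of $\Pi$.
Let $\nu_+$ and $\nu_-$ be the limiting empirical distributions of $(T_j)_{j>0}$ and $(T_j)_{j<0}$, when they exist as probability measures.
By the ergodic theorem, they exist and coincide on any invariant event on which $T_j=s-s\circ\vartheta^j$ for a finite random variable $s$.
This applies on the event that $\nu_+$ exists, with $s$ the lower median of $\nu_+$. Hence
\begin{equation}\label{nu}
\P(\nu_+\text{ and }\nu_-\text{ exist and differ})=0.
\end{equation}

Suppose that $W$ is finite and that the origin is on a path.
By \eqref{slack}, a set $S$ with $y_S>0$ that meets the path does so in an interval $v_a,\dots,v_b$ with $b-a$ even.
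Give it the sign $\epsilon_S=(-1)^b$, and let $s_k=\sum_{S\ni v_k}\epsilon_Sy_S$.
By \eqref{slack} again, $s_k-s_{k+1}=(-1)^k\|v_k-v_{k+1}\|$.
So $T_j=s_0-s_0\circ\vartheta^j$, and $\nu_+=\nu_-$.

Let $\rho_u$ be the operation that moves the point at the origin to $u\ne0$, keeps the pairings, and recenters.
It translates $\nu_\pm$ by $\|v_{\pm1}-u\|-\|v_{\pm1}\|$, and these two numbers almost surely differ when $v_1\ne v_{-1}$.
In view of \eqref{nu}, it suffices to show that the total variation distance between the Palm law of $(\Pi,M,M')$ and its image under $\rho_u$ tends to zero as $u\to0$.
Since $\rho_u$ preserves the Palm law of $\Pi$, conditional independence reduces this to the same claim for $(\Pi,M)$ and for $(\Pi,M')$.

Total variation is lower semicontinuous, so it is enough to bound, in the finite sample, the probability that moving $U_1$ by $u$ changes its partner.
Given the other points, the partner of a point at $x$ minimizes $b_v+\|x-v\|$ over $v$, where $b_v$ is the optimal length for the remaining points.
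The order of two such functions changes at most twice along almost every line parallel to $u$.
Thus, for a given pair $v,v'$, the points $x$ within distance $A$ of $v$ for which the order differs at $x$ and $x+u$ have volume at most $CA^{d-1}|u|$.
Summing over the pairs within distance $2A+1$, and using Lemma~\ref{lem:long} for partners farther than $A$, we bound the probability by $CA^{2d-1}|u|+CA^{-d}+o(1)$.
We let $N\to\infty$, then $u\to0$, then $A\to\infty$.

\smallskip\noindent{\em Step 4: averages of edge directions.}
Let $u_M(x)$ be the unit vector pointing from $x$ to $M(x)$.
Tile space by dyadic cells of a fixed size.
Consider a vector field $V(x)=\beta(x)w(x)$, where $\beta$ is smooth, periodic and vanishes near the faces of the cells, and $w(x)$ is a fixed bounded function of the numbers of points in the cells within a fixed range of the cell of $x$.
We claim that, as $R\to\infty$ through the integers,
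\begin{equation}\label{average}
R^{-d}\sum_{x\in\Pi\cap[0,R]^d}V(x)\cdot\big(u_M(x)-u_{M'}(x)\big)\to^P0.
\end{equation}

Set $V=0$ outside $[0,R]^d$ and fix $\eps>0$.
Call a configuration {\em bad} if there is a finite modification $M^*$ of $M$ that increases the length by less than $R^{3/2}$ and satisfies $|\sum_xV(x)\cdot(u_{M^*}(x)-u_M(x))|>\eps R^d$.
We first show that this is unlikely in the finite sample.

Let $n_R$ be the number of points in $[0,R]^d$, and move these points along the flow of $V$ for a time $s$.
This preserves the cell counts, hence $V$.
Given the counts, the points are independent and each density changes by a factor $1+O(s)$, so the law changes by $O(s\sqrt{n_R})$ in total variation.
Since $V$ is bounded and smooth, the length of any fixed pairing has first derivative $O(n_R)$ and second derivative at most $Cn_R$.
Let $G(s)$ be the optimal length minus $Cn_Rs^2/2$.
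Then $G$ is concave and $|G'|=O(n_R)$ on $[-1,1]$.

Let $h=2R^{3/2-d}/\eps$.
If the configuration at time $s$ is bad and $G'(s)$ exists, comparison with $M^*$ gives
\[
G(s\pm h)\le G(s)\pm hG'(s)-R^{3/2}
\]
for one of the two signs.
Therefore $G'(s-h)-G'(s+h)\ge\eps R^d/2$.
Integrating in $s$, we find that the bad times in $[0,s_0]$ have measure at most $Chn_R/(\eps R^d)$.
Take $s_0=R^{-d/2-1/4}$.
Then $h=o(s_0)$ because $d\ge4$, and $s_0R^{d/2}\to0$.
It follows that the configuration at time zero is bad with probability tending to zero as $N\to\infty$ and then $R\to\infty$.
Being bad is an open condition, up to the null event that a point lies on a face, so the same holds in the limit $(\Pi,M)$.

By Steps 2 and 3, $M\triangle M'$ is empty or is a single path.
Take the smallest segment $v_a,\dots,v_b$ of this path that contains all its vertices in $[0,R]^d$ and begins and ends with edges of $M$.
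We may assume that it has at least three edges.
Form $M^*$ by replacing the $M$-edges of the segment with its $M'$-edges and the edge $\{v_a,v_b\}$.
As $M'$ is optimal on $v_{a+1},\dots,v_{b-1}$, the length increases by at most $\|v_a-v_b\|+\|v_{a+1}-v_{b-1}\|$.
This is less than $R^{3/2}$ with probability tending to one, because no edge with an endpoint in $[0,R]^d$ is then longer than $R^{5/4}$.
Since $M^*$ agrees with $M'$ at all but at most two points of $[0,R]^d$, we obtain \eqref{average}.

\smallskip\noindent{\em Step 5: conclusion.}
Let $I$ be a translation-invariant event for $(\Pi,M,M')$, and define
\[
\Delta(x,y)=\E\big[\ind_I\big(\ind\{M(x)=y\}-\ind\{M'(x)=y\}\big)\bigm|\Pi\big].
\]
The averages in \eqref{average} are uniformly integrable.
By stationarity, the sum of $\ind_IV\cdot(u_M-u_{M'})$ over any one cell therefore has mean zero.
Let $\beta$ increase to $1$, and recall that $w$ is arbitrary.
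As the cells shrink, their counts generate $\Pi$, so we get
\[
\sum_y\Delta(x,y)\frac{y-x}{\|y-x\|}=0\quad\text{for all }x\in\Pi.
\]
Hence, in the stationary graph $\{\Delta\ne0\}$, every non-isolated vertex has degree at least $d+1\ge5$.

On the other hand, $\delta(x,y)=\|x-y\|$ on every edge of this graph, by \eqref{slack} and the conditional independence of $\delta$ and $(M,M')$.
On $j$ points, the values of a tree pseudometric lie in the rational span of fewer than $2j$ branch lengths.
Since the distances are rationally independent, any $j$ vertices span fewer than $2j$ edges.
Apply this to the non-isolated vertices in a large cube, counting edges of bounded length and then removing the bound.
If such vertices exist, their mean degree is at most $4$, a contradiction.
Thus $\Delta=0$.

As $I$ is arbitrary, for any bounded $h$ the spatial averages of $h(M(x)-x)$ and $h(M'(x)-x)$ are almost surely equal.
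They are conditionally independent given $\Pi$, so their common value is an invariant function of $\Pi$, and hence a constant.
This constant is the same for all limits, and we denote it by $\int h\,{\rm d}\gamma$.
Rotating $(Q_N,\omega_N)$ shows that $\gamma$ is rotation invariant.
Finally, for bounded continuous $h$, the average over $Q_N$ is, up to $o_P(1)$, the mean of the averages over the translates of $[0,R]^d$.
We conclude by letting $N\to\infty$ and then $R\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:long}, the $j$-th longest edge has length at most $Cj^{-1/d}$.
Also, $\eta_t$ is obtained from $\eta$ by a map converging to the identity in $C^1[0,1]$.
Hence $B\le C\sum_{j\le t}j^{-2/d}$, which is $o(\sqrt t)$ when $d\le3$.

Let $d\ge4$ and define $\kappa_d=\frac1d\int\|w\|^2\gamma({\rm d}w)$, which is finite by Lemma~\ref{lem:long}.
By Proposition~\ref{prp:general}, it suffices to prove that $t^{2/d-1}B\to^P\kappa_dJ$ for an IID sample from $\phi_t$.
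Let $\psi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.
Let $B_A$ be the sum \eqref{B} with its $k$-th term multiplied by $t^{2/d}\psi(t^{1/d}\|Z_k-Z_{\sigma(k)}\|/A)$.
Lemma~\ref{lem:long} gives
\begin{equation}\label{trunc}
0\le t^{2/d}B-B_A\le CtA^{2-d}.
\end{equation}

Tile space by cubes of side $Rt^{-1/d}$, and let $Q(z)$ be the cube containing $z$.
Let $b_t(z)$ be the sum of the terms of $B_A$ with $Z_k\in Q(z)$, divided by $t\int_{Q(z)}\phi$.
Then $B_A/t=\int b_t\phi$ and $\E b_t(z)\le CA^2$.

Let $z$ be a Lebesgue point of $\phi$ at which $\phi(z)>0$ and $\eta$ is differentiable.
As $t\to\infty$, the number of points in $Q(z)$ is asymptotically Poisson with mean $R^d\phi(z)$.
Given this number and the points outside, the points in $Q(z)$ are asymptotically uniform in total variation.
Proposition~\ref{prp:lln} holds for every sequence $\omega_N$, hence uniformly over the outside points. Therefore
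\[
\lim_{R\to\infty}\limsup_{t\to\infty}\E\Big|b_t(z)-\phi(z)^{-2/d}\int(\nabla\eta(z)\cdot w)^2\,\psi\big(\phi(z)^{-1/d}\|w\|/A\big)\,\gamma({\rm d}w)\Big|=0.
\]
We integrate against $\phi$ by dominated convergence, let $A\to\infty$ using \eqref{trunc}, and use the rotation invariance of $\gamma$.
\end{proof}

\section{Failure of asymptotic normality in high dimensions}

When $d\ge5$, Theorem~\ref{thm:main} only bounds the fluctuations of $\chi$ by $o_P(t^{1-2/d})$.
We now show that they can be much larger than $\sqrt t$.

\begin{thm}\label{thm:fail}
For every $\eps>0$ there is $d_0$ such that the following holds for each $d\ge d_0$.
There are densities $f,g$ on $\R^d$ satisfying the assumptions of Theorem~\ref{thm:main} with $p=1/2$, even integers $t_j\to\infty$, and numbers $a_j\ge t_j^{1-\eps}$ such that, for $m=n=t_j/2$,
\[
(\chi-t_jH)/a_j
\]
converges in distribution to a nondegenerate law with bounded support.
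In particular, no deterministic centering and scaling make $\chi$ converge to $\cN(0,1)$.
\end{thm}

\begin{rem}
For the minimum spanning tree and for nearest-neighbor graphs, moving one observation changes a bounded number of edges.
The corresponding statistics thus have variance $O(t)$ under every alternative.
In Theorem~\ref{thm:fail}, $\Var\chi\ge ct_j^{2-2\eps}$.
The densities in our example are unbounded, and we make no attempt to compute $d_0$.
\end{rem}

We first exhibit the phenomenon on a graph of bounded degree, and then reproduce that graph in Euclidean space.

\subsection{Maximum matchings in a long tube}

Let $w$ be a power of $2$, let $K=w^2$, and let $\T=\{1,\dots,K\}\times\{1,\dots,w\}^2$, which has $N=w^4$ sites.
The first coordinate of a site is its {\em layer}.
For $S\subset\T$, let $\overline S$ consist of $S$ and its nearest neighbors in $\T$.

Place $D$ red and $D$ blue vertices at each site, and join each red vertex at $z$ to all the blue vertices at the sites of $\overline{\{z\}}$.
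Each vertex is {\em present} independently with probability $1/3$.
Let $a(S)$ and $b(S)$ be the numbers of present red and blue vertices at the sites of $S$.
The vertices outside the last layer are called {\em required}.
By the deficiency form of Hall's theorem, the least number of present required red vertices that a matching of the present vertices can leave unmatched is
\begin{equation}\label{hall}
\max_S\Phi(S),\qquad\Phi(S):=a(S)-b(\overline S),
\end{equation}
where $S$ ranges over the subsets of the first $K-1$ layers.
Call a matching {\em nearly maximum} if it comes within $10$ of this number, and also within $10$ of the analogous number for blue vertices.
Define its {\em flux} $F$ as the sum, over its edges, of the layer of the blue end minus the layer of the red end.
Note that $|F|\le DN$.

\begin{prp}\label{prp:tube}
There is a constant $D$ such that, for all large $w$, any nearly maximum matching, chosen in any (possibly randomized) way, satisfies $\Var F\ge N^2$.
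\end{prp}

The function $\Phi$ is supermodular, so \eqref{hall} has a largest maximizer $S^*$.
The main point is that $S^*$ is sparse.
In this subsection, $c$ and $C$ are absolute constants.

\begin{lem}\label{lem:sparse}
For all $w$ and all $z\in\T$, we have $\P(z\in S^*)\le Ce^{-cD}$.
\end{lem}

\begin{proof}
We may assume that $D$ is large.
Let $\Psi=\max_S\Phi(S)-a(\T)$, and let $\Psi^U$ be its value after the red and blue configurations are exchanged at the sites of $U\cap\T$.
Adding or removing a vertex changes $\Psi$ by at most $1$.
Given the configuration outside $U\triangle U'$, the variables $\Psi^U$ and $\Psi^{U'}$ have the same law.
The bounded differences inequality therefore gives
\begin{equation}\label{subgauss}
\P(\Psi^U-\Psi^{U'}\ge x)\le\exp\Big(-\frac{cx^2}{D|U\triangle U'|}\Big).
\end{equation}

Suppose that $z\in S:=S^*$.
Let $S_z$ be the set of sites reached from $z$ by steps of graph length at most $2$ between sites of $S$.
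Let $U\supset S_z$ be the set of sites that are not connected to the last layer in $\T\setminus S_z$, and let $\Gamma=\overline U\setminus U$.
Any site of $U$ with a neighbor outside $U$ belongs to $S_z$.
It follows that $\overline S$ is the disjoint union of $\overline{S\setminus U}$, $\Gamma$ and $\overline S\cap U$, and that $\overline{U\setminus\overline S}\subset U\setminus S$.
After the exchange in $U$, the set $(S\setminus U)\cup(U\setminus\overline S)$ thus has value at least
\[
a(S\setminus U)-b(\overline{S\setminus U})+b(U\setminus\overline S)-a(U\setminus S)=\Phi(S)+b(\Gamma)+b(U)-a(U).
\]
In other words,
\begin{equation}\label{peierls}
\Psi^U-\Psi\ge b(\Gamma).
\end{equation}
We show that, with high probability, no set $U$ that can arise in this way satisfies \eqref{peierls}.

Fix $s$, a power of $2$, and consider the possible sets $U$ with $s\le|\Gamma|<2s$.
If a subset of a box and its complement are both connected, then its boundary in the box is connected for the $\ell^\infty$ adjacency \citep{dp,timar}.
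This applies to each component of $U$, so $\Gamma$ is connected by steps of bounded length.
Moreover, each line parallel to the first axis that meets $U$ also meets $\Gamma$.
If $z$ is at distance $r$ from $\Gamma$, this gives $|\Gamma|\ge c\min(r,w)^2$, and so $r\le Cs$ because $K=w^2$.
Hence $\Gamma$ is covered by a walk of length $Cs$ starting at $z$.
In particular, there are at most $C^s$ choices for $\Gamma$.
By Chernoff's bound, they all satisfy $b(\Gamma)\ge Ds/6$, except with probability $e^{-cDs}$.

Next we bound the left side of \eqref{peierls}.
Extend the tube indefinitely beyond its last layer.
For $1\le2^j\le2K$, tile it by boxes of length $2^j$ whose cross-section is a square of area $A_j=\min(2^j,w)^2$.
Let $U_j$ be the union of the boxes that are more than half filled by $U$.
Then $U_0=U$, and $U_j=\emptyset$ when $2^j=2K$.
The isoperimetric inequality in a box, applied to single boxes and to adjacent pairs of boxes, shows that
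\[
|U_j\triangle U_{j+1}|\le C2^js,\qquad\text{$U_j$ has at most $Cs/A_j$ boundary faces.}
\]
In particular, $U_j=\emptyset$ unless $s\ge cA_j$.

Let $\theta_j=A_j/2^j$.
These numbers are powers of $2$, at least $1/2$, and each occurs at most twice.
The boundary faces determine $U_j$, and each is a face of a box meeting $\Gamma$.
If we list them along the walk above, their successive displacements, measured in boxes, have total length at most $Cs/2^j=C\theta_js/A_j$.
Counting such lists, we find at most
\begin{equation}\label{entropy}
\exp\big(C(s/A_j)\log(2+\theta_j)\big)
\end{equation}
possibilities for $(U_j,U_{j+1})$.
Choose an absolute constant $c_0>0$ with $c_0\sum_j\theta_j^{-1/4}<1/6$.
By \eqref{subgauss}, for each such pair,
\[
\P\big(\Psi^{U_j}-\Psi^{U_{j+1}}\ge c_0Ds\theta_j^{-1/4}\big)\le\exp\big(-cD(s/A_j)\theta_j^{1/2}\big).
\]
For large $D$, this absorbs \eqref{entropy}.
Summing over the powers of two $s\ge cA_j$, and then over $j$, gives a total probability of at most $Ce^{-cD}$.
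Outside these events, $\Psi^U-\Psi<Ds/6\le b(\Gamma)$ for all $U$, which contradicts \eqref{peierls}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:tube}]
Let $\T_i$ be the union of the first $i$ layers.
Let $u_i$ and $u_i'$ be the numbers of present but unmatched red and blue vertices there.
Counting the edges between layers $i$ and $i+1$ with their signs, we get
\begin{equation}\label{flux}
F=\sum_{i<K}\big(a(\T_i)-b(\T_i)\big)-\sum_{i<K}u_i+\sum_{i<K}u_i'.
\end{equation}
The first sum has variance at least $cDw^2K^3=cDN^2$.

Let $h_i=\max_{S\subset\T_i}\Phi(S)$, so that $u_i\ge h_i$.
We also have $u_{K-1}\le\Phi(S^*)+10$ and $u_{K-1}-u_i\ge\Phi(S^*\setminus\T_i)$.
Therefore
\[
u_i\le\Phi(S^*\cap\T_i)+b\big(\overline{S^*\cap\T_i}\cap\overline{S^*\setminus\T_i}\big)+10.
\]
The last intersection lies in layers $i$ and $i+1$, so
\[
0\le\sum_{i<K}(u_i-h_i)\le CD|S^*|+10K.
\]
By supermodularity, any maximizer for $h_i$ is contained in $S^*$.
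Thus resampling a vertex can decrease $h_i$ only if its site is in $\overline{S^*}$, and then by at most $1$.
The Efron--Stein inequality gives $\Var h_i\le CD\E|S^*|$.
By Lemma~\ref{lem:sparse} and the identity $K\sqrt N=N$, the standard deviation of $\sum_{i<K}u_i$ is at most $CDe^{-cD}N+10K$.
The same bound holds for the blue vertices, and the result follows from \eqref{flux}.
\end{proof}

\subsection{From the tube to Euclidean space}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Fix $D$ as in Proposition~\ref{prp:tube}, and fix a multiple $k$ of $4$ such that $(k-4)/(k+6)>\max(1-\eps,1/2)$.
For $L$ a large power of $2$, take $w=L^{k/4}$, so that $N=L^k$.
Constants may now depend on $D$, $k$ and $d$, but not on $L$.

\smallskip\noindent{\em Step 1: the vertices.}
By laying each axis of $\T$ along a Hamiltonian path of a grid of side $L$, we get an injection $\iota:\T\to\{1,\dots,L\}^k$ that preserves adjacency.
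Let
\[
\alpha=\frac1{100D},\qquad\lambda=\sqrt{2-2\alpha},\qquad\theta=\frac{\sqrt2-\lambda}4 .
\]
Give a vertex $v$ at site $z$ the height $h_v=\lambda/2+\theta$ if it is required and $h_v=\lambda/2$ otherwise, and set $x_v=(\sqrt\alpha\,\iota(z),h_v)$.
Locate each edge of the graph at one of its endpoints.
Assign a standard basis vector of $\R^{k'}$ to every vertex $v$ and every edge $uv$, denoted $e_v$ and $e_{uv}$, so that objects within distance $3$ receive different vectors.
A greedy assignment succeeds for all $k'$ larger than a constant depending only on $k$ and $D$.
Define
\[
\zeta_v=\Big(x_v,\ c_ve_v+\sum_{u\sim v}c_{uv}e_{uv}\Big)\in\R^d,\qquad d=k+1+k',
\]
where $c_{uv}^2=\alpha+\frac12\|x_u-x_v\|^2\le2\alpha$, and $c_v\ge0$ makes the second component a unit vector.
This is possible since the degrees are at most $7D$.
A direct computation gives
\begin{equation}\label{dist}
\|\zeta_u-\zeta_v\|=\lambda\ \text{ if }u\sim v,\qquad\|\zeta_u-\zeta_v\|\ge\sqrt2=\lambda+4\theta\ \text{ for other }u\ne v.
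\end{equation}

\smallskip\noindent{\em Step 2: a floor for the unmatched vertices.}
Call {\em horizontal} the $d-1$ coordinates other than the height.
In these coordinates, the $\zeta_v$'s lie in the box $[0,L]^k\times[0,1]^{k'}$.
Let $\beta=1/\lceil1000d/\theta\rceil$.
For each $i\le d-1$, take all the segments that span this box in the $i$-th horizontal direction through points of $\beta\Z^{d-1}$, and put them at height $-i\beta$.
We call these segments {\em wires}.
There are of order $L^k$ wires, at mutual distance at least $\beta$.
Any two are linked by a chain of at most $3d$ wires in which consecutive ones are at distance exactly $\beta$.

The points $\zeta_v$ and the wires form a {\em gadget}.
Consider an IID sample that puts, on average, $\frac12\log3$ points at each $\zeta_v$ and $L^5$ uniform points on each wire.
Declare $v$ present if $\zeta_v$ receives an odd number of points.
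The $\zeta_v$'s carry a vanishing fraction of the mass, so their counts are asymptotically independent Poisson variables in total variation.
Up to $o(1)$ in total variation, the vertices are thus present independently with probability $1/3$.

With probability tending to one, all alternating sums of consecutive spacings on all wires are at most $L^{-5/4}$ in absolute value.
This follows from the exponential representation of spacings and Bernstein's inequality.
On this event, if $j$ points are removed from a wire and an even number remain, their optimal matching has half the length of the wire, up to an error of $(j+1)L^{-5/4}$.

To obtain a density, we spread the mass over a neighborhood of the gadget.
We take it so thin that, for the sample size under consideration, the length of every matching changes by less than $\theta/100$.

\smallskip\noindent{\em Step 3: the optimal matching in a gadget.}
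Suppose that at most two points of the gadget are matched outside it, and discard them.
The remaining points are optimally matched among themselves.
Recall that no edge set in which all degrees are odd can be shorter.

By Lemma~\ref{lem:long}, at most $CL$ edges leave any wire.
We can therefore change the parity of the degrees of any two points on wires at a cost of at most $\theta/100$.
Indeed, join consecutive wires in a chain by edges of length at most $2\beta$, and rematch the points inside each of these wires.
The cost is at most $6d\beta+CL^{-1/4}$.
Note also that the distance from $\zeta_v$ to the nearest point sampled on a wire is between $h_v$ and $h_v+\theta/100$.
We draw three conclusions.

First, at most one edge leaves each $\zeta_v$.
Otherwise we delete two such edges, join their ends at $\zeta_v$, and connect their other ends through the floor.
Up to the small costs above, this saves at least $2(\lambda/2-\theta)$.

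Second, no edge joins $\zeta_u$ to $\zeta_v$ for distinct non-adjacent $u,v$.
By \eqref{dist}, connecting both to the floor would save at least $2\theta$.

Third, the resulting matching of the graph leaves unmatched as few required red vertices as possible.
Otherwise, there is an alternating path from an unmatched required red vertex to an unmatched blue vertex, or to a matched red vertex that is not required.
Unmatched vertices are joined to the floor, so switching along this path saves at least $\theta$ in either case.
The same applies to blue vertices.

Restoring the two discarded points changes the presence of at most two vertices.
Hence, after deleting at most two edges, we have a nearly maximum matching.

For $i\in\Z/3\Z$, let $P_i$ and $P_i'$ be the sets of red and blue vertices whose layer is congruent to $i$.
If $e(P,P')$ denotes the number of matched edges between $P$ and $P'$, then
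\[
F=\sum_{i}\big(e(P_i,P'_{i+1})-e(P_i,P'_{i-1})\big).
\]
By Proposition~\ref{prp:tube}, one of these six counts, say $e(P,P')$, has standard deviation at least $N/7$ for large $L$.
(Exceptional events of vanishing probability do not matter, since the counts are at most $DN$.)
Let $E$ be the number of edges of the Euclidean matching that leave $\{\zeta_v:v\in P\cup P'\}$.
With probability tending to one, $E$ equals the number of present vertices in $P\cup P'$ minus $2e(P,P')$, up to $O(1)$.
Therefore
\begin{equation}\label{cut}
0\le E\le CN,\qquad\Var E\ge cN^2,
\end{equation}
where the first bound comes from Lemma~\ref{lem:long}.

\smallskip\noindent{\em Step 4: a fixed alternative.}
For $j\ge1$, shrink a gadget with parameter $L_j$ by a factor of order $2^{-j}/L_j$, and place it in the ball of radius $2^{-j}/100$ centered at $(2+2^{-j},0,\dots,0)$.
We choose $L_j$, an even sample size $t_j$, and the mass $\mu_j$ of this gadget inductively.
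We require that a sample of size $t_j$ has the expected counts of Step 2, and that
\[
\mu_j\le2^{-j-1}/t_{j-1}\quad(t_0=1),\qquad t_j\le L_j^{k+6}.
\]
This is possible for all sufficiently large $L_j$, since the gadget needs $O(L_j^{k+5})$ points.
Spread the remaining mass uniformly on the unit ball, and call the resulting density $\phi$.

In an IID sample of size $t_j$ from $\phi$, the later gadgets are empty with probability tending to one.
By Lemma~\ref{lem:long}, at most two edges then leave the $j$-th gadget.
So Step 3 applies, and it provides classes $P,P'$ and a count $E_j$ satisfying \eqref{cut} with $N=L_j^k$.

In the $j$-th gadget, set $\eta=\frac12+L_j^{-2}$ on the mass around the vertices of $P\cup P'$, and $\eta=\frac12$ elsewhere.
On the unit ball, let $\eta$ be the constant for which $\int\eta\phi=\frac12$.
If the $L_j$'s are large, $\eta$ takes values in $(0,1)$ and is Lipschitz on $\{\phi>0\}$, so it has a Lipschitz extension.
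Take $f=2\eta\phi$ and $g=2(1-\eta)\phi$.

By Lemma~\ref{lem:long}, the edges with an end outside the $j$-th gadget contribute to $B$ at most a quantity determined by $j$ and the earlier gadgets.
We take $L_j$ larger than that quantity.
With $a_j=L_j^{k-4}$, we then have
\[
B/a_j=2E_j/L_j^k+o_P(1).
\]
By \eqref{cut}, $E_j/L_j^k$ is bounded and has no subsequence converging in probability to a constant.
By the contiguity in Proposition~\ref{prp:general}, all this remains true in the two-sample model.
So, along a subsequence, $B/a_j$ converges to a nondegenerate law with bounded support.
Our choice of $k$ ensures that $a_j\ge t_j^{1-\eps}$ and $a_j/\sqrt{t_j}\to\infty$.
By Proposition~\ref{prp:general}, $(\chi-t_jH)/a_j$ has the same limit.
The last assertion follows from the convergence of types theorem.
\end{proof}

\section{Power against local alternatives}

The term $B$, which is responsible for both the bias and the failure of normality, is negligible under local alternatives.
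The limiting power therefore has the same expression in all dimensions, without any smoothness.
In contrast, the detection threshold of the nearest-neighbor test changes above dimension eight \citep{bhatt20,kanekar}.

\begin{cor}
Let $f$ be any density on $\R^d$, and let the second sample have density $(1+t^{-1/4}h)f$, where $h$ is bounded and $\int hf=0$.
For any matching satisfying \eqref{short}, the power of the level-$\alpha$ crossmatch test converges to
\[
\P\Big(\cN(0,1)>z_\alpha-\frac{p(1-p)}{\sqrt2}\int h^2f\Big),
\]
where $z_\alpha$ is the upper $\alpha$-quantile of $\cN(0,1)$.
\end{cor}

\begin{proof}
We have $\eta_t=p_t-p_t(1-p_t)t^{-1/4}h+O(t^{-1/2})$ uniformly.
Thus $B=o_P(\sqrt t)$ by \eqref{approx} and contiguity, and
\[
H_t=2p_t(1-p_t)-2\int(\eta_t-p_t)^2\phi_t=2p_t(1-p_t)-\frac{2p^2(1-p)^2}{\sqrt t}\int h^2f+o(t^{-1/2}).
\]
We conclude by applying Proposition~\ref{prp:general} under the null and under the alternative, with $\tau^2=8p^2(1-p)^2$ in both cases.
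\end{proof}

\end{document}
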